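# Sharp asymptotic limits of mutually unbiased bases as probes of anisotropic Gaussian Hamiltonians

Claude

*Autonomous unpublished manuscript*

## Abstract

Semre and Frankel proved that a complete system of mutually unbiased bases (MUBs) is an optimal union of $d+1$ orthonormal bases for sampling the maximum energy of an isotropic Gaussian Hamiltonian. We determine how much of this optimality survives anisotropy, for the expected maximum and as $d\to\infty$ through dimensions admitting complete systems. Consider centered Gaussian traceless Hamiltonians whose largest pure-state energy variance is at most a fixed multiple $A$ of its Haar average. The worst-case ratio of the best complete MUB system to the best union of $d+1$ bases tends to $\max\{1/A,\,2/(A+2)\}^{1/2}$. For qubit Hamiltonians with independent Pauli coefficients, the limit is $\max\{1/A,\,1/2\}^{1/2}$, and it is $1/\sqrt2$ when the variance condition is dropped. The quantum $k$-spin model attains $1/\sqrt2$ for every fixed $k\ge3$. In that model, no complete MUB system improves on the best single basis to leading order.

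## 1 Introduction

Two orthonormal bases of $\mathbb C^d$ are called mutually unbiased when all transition probabilities between them equal $1/d$. At most $d+1$ bases can be pairwise unbiased, and this number is reached whenever $d$ is a prime power [1]. The $d(d+1)$ states of such a complete system form a projective $2$-design [2]. They have also been suggested as a search set for variational quantum algorithms [3].

Semre and Frankel [4] gave this suggestion an exact foundation in one model. For a random Hamiltonian $H$ and a finite list $\mathcal S$ of pure states, put

$$
X_\psi=\langle\psi|H|\psi\rangle,\qquad M_{\mathcal S}=\max_{\psi\in\mathcal S}X_\psi,\qquad W(\mathcal S)=\mathbb E M_{\mathcal S}.
$$

Using the correlation inequality of Nakamura and Tsuji [5], they showed for isotropic Gaussian traceless $H$ that

$$
\mathbb P(M_{\mathcal S}\le t)\ge \mathbb P(M_{\mathcal M}\le t)\qquad(t\in\mathbb R), \tag{1}
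$$

where $\mathcal M$ is a complete MUB union and $\mathcal S$ is any union of $d+1$ orthonormal bases. In particular, $W(\mathcal S)\le W(\mathcal M)$. They closed by asking which structured or anisotropic ensembles obey a similar principle.

We find the best constants with which the width inequality extends to anisotropic centered Gaussian traceless Hamiltonians in high dimension. Anisotropy is measured by

$$
\kappa(H)=\frac{\max_\psi\operatorname{Var}X_\psi}{\int\operatorname{Var}X_\psi\,\mathrm d\psi}, \tag{2}
$$

which equals $1$ in the isotropic model. Every probe set, including the MUB system, may be chosen with full knowledge of the law of $H$. A loss therefore cannot be blamed on a poor choice of MUB construction or orientation.

Fix $A\ge1$ and let $d\to\infty$ through dimensions admitting complete systems. The main theorem gives the following limits for the worst-case **squared** ratio of the best MUB width to the best competing width.

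| Gaussian ensembles with $\kappa\le A$ | Against unions of $d+1$ bases | Against any $d(d+1)$ states |
|---|---|---|
| Arbitrary covariance | $\max\{1/A,\ 2/(A+2)\}$ | $1/A$ |
| Independent Pauli coefficients, $d=2^n$ | $\max\{1/A,\ 1/2\}$ | $\max\{1/A,\ 1/2\}$ |

Each entry combines a guarantee for all ensembles in the class with an example that limits all complete MUB systems at once. Thus every fixed $A>1$ already permits a leading-order loss. For independent Pauli coefficients the loss stops at a factor $\sqrt2$, even when $\kappa$ is unbounded. We show that the quantum $k$-spin model suffers exactly this loss for every fixed $k\ge3$.

The proof compares two ways of orienting a complete system:

$$
\begin{aligned}
\text{generic orientation}&\longrightarrow\text{about }d^2\text{ probes of average variance},\\
\text{one aligned basis}&\longrightarrow d\text{ freely chosen orthogonal probes}.
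\end{aligned}
$$

The main step is to show that the second option is good for every covariance. If $W_1$ is the best width of one basis and $\sigma^2$ is the largest energy variance, we prove that every union $\mathcal S$ of $L\le d+1$ bases satisfies

$$
W(\mathcal S)^2\le W_1^2+2\sigma^2\log L+o(\sigma^2\log d). \tag{3}
$$

Gaussian concentration alone gives $W(\mathcal S)\le W_1+\sigma\sqrt{2\log L}$, which is too weak for the sharp constant. The matching examples use the $2$-design identity, which limits the number of high-variance states in any complete system.

The closest earlier result is Eq. (1). Mulgund [6] has since proved that the regular simplex has the stochastically largest maximum among centered Gaussian vectors of a given length with unit variances. Complete MUBs also have an optimality property as approximate $3$-designs [7], whereas random bases can outperform them in a metrological task [8]. These works do not treat the anisotropic width comparison. For the quantum $k$-spin model, the optimum over all product states is studied in [9, 10], and the largest energy variance is known [11]. Our lower bound for that model follows [9] in combining a second moment with Frieze's concentration argument [12].

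The proof of Eq. (3) thins a Gaussian process by means of two established ideas: hypercontractivity as a strong data-processing principle [13, 14], and likelihood weighting of a random codebook [15]. We claim no novelty for thinning itself. The issue here is that the retained states must be orthogonal, although the original states may crowd into small subspaces. The sparsification theorems of [16, 17] do not address this, since they allow additive shifts and impose no orthogonality.

Section 2 sets up the anisotropic process. Section 3 proves Eq. (3) and the main theorem. Section 4 treats sparse and local Hamiltonians, and Section 5 interprets the results. Appendix A contains the second-moment calculation.

## 2 Anisotropic ensembles and their energy fields

### 2.1 Energy variances and optimal widths

A *Gaussian ensemble* is a nonzero centered Gaussian random element $H$ of the space of traceless Hermitian $d\times d$ matrices. Its covariance is arbitrary and may be singular. Write $N=d(d+1)$ and $\ell=\log d$, with natural logarithms. Throughout, $d$ is sufficiently large, and $C,c>0$ are absolute constants unless a dependence is indicated. Statements about MUBs assume that a complete system exists in dimension $d$.

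Let $v(\psi)=\operatorname{Var}X_\psi$, and set

$$
\sigma^2=\max_\psi v(\psi),\qquad
\bar\sigma^2=\int v(\psi)\,\mathrm d\psi=\frac{\mathbb E\operatorname{Tr}H^2}{N},\qquad
\kappa=\frac{\sigma^2}{\bar\sigma^2}. \tag{4}
$$

For a Hermitian matrix $B$ with trace norm $\|B\|_1$, the spectral decomposition gives

$$
\|\operatorname{Tr}(HB)\|_{L^2}\le\sigma\|B\|_1,
\qquad\text{and hence}\qquad
\|X_\psi-X_\phi\|_{L^2}\le2\sigma\|\psi-\phi\|. \tag{5}
$$

We compare four suprema of $W$:

- $W_1$, over single orthonormal bases;
- $W_{\rm MUB}$, over complete MUB unions;
- $W_{\rm bas}$, over unions of $d+1$ orthonormal bases;
- $W_{\rm all}$, over lists of $N$ pure states.

They satisfy

$$
\frac{\sigma}{\sqrt{2\pi}}\le W_1\le W_{\rm MUB}\le W_{\rm bas}\le W_{\rm all}\le\sigma\sqrt{2\log N}. \tag{6}
$$

For the first inequality, tracelessness gives $M_{\mathcal B}\ge\max\{X_\psi,0\}$ for any basis $\mathcal B$ containing $\psi$. The second holds because any complete system can be rotated to contain a prescribed basis. The last is the maximal bound recalled next.

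### 2.2 Gaussian maximal inequalities

We use three standard facts [18]. Let $Y_1,\dots,Y_K$ be centered and jointly Gaussian with variances at most $s^2$, and let $Z=\max_iY_i$. First,

$$
\mathbb EZ\le s\sqrt{2\log K},\qquad
\bigl\|\max_i|Y_i|\bigr\|_{L^2}\le Cs\sqrt{\log(2K)}. \tag{7}
$$

Second, for $\lambda\in\mathbb R$ and $u\ge0$,

$$
\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2s^2/2},\qquad
\mathbb P\bigl(\pm(Z-\mathbb EZ)\ge u\bigr)\le e^{-u^2/(2s^2)}. \tag{8}
$$

Third, if $\mathbb E(Y_i-Y_j)^2\ge2a^2$ for all $i\ne j$, the Sudakov–Fernique comparison with independent variables gives

$$
\mathbb EZ\ge(1-o(1))\,a\sqrt{2\log K}\qquad(K\to\infty). \tag{9}
$$

The exponential-moment bound in Eq. (8) implies

$$
W(\mathcal T_1\cup\dots\cup\mathcal T_m)\le\max_jW(\mathcal T_j)+\sigma\sqrt{2\log m}. \tag{10}
$$

Moreover, if a sublist $\mathcal T'\subseteq\mathcal T$ satisfies $\mathbb P(M_{\mathcal T'}=M_{\mathcal T})\ge p>0$, then

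$$
W(\mathcal T')\ge W(\mathcal T)-2\sigma\sqrt{2\log(2/p)}. \tag{11}
$$

Indeed, put $2u=W(\mathcal T)-W(\mathcal T')$. When the two maxima agree, either $M_{\mathcal T}\le W(\mathcal T)-u$ or $M_{\mathcal T'}\ge W(\mathcal T')+u$. Hence $p\le2e^{-u^2/(2\sigma^2)}$.

### 2.3 The variance budget of a complete MUB system

Each basis determines the $(d-1)$-dimensional space of traceless Hermitian matrices diagonal in it. For a complete MUB union $\mathcal M$, these $d+1$ spaces are mutually orthogonal, so they span all traceless Hermitian matrices. For every such matrix $B$, therefore,

$$
\sum_{\psi\in\mathcal M}\langle\psi|B|\psi\rangle^2=\operatorname{Tr}B^2,
\qquad\text{and so}\qquad
\sum_{\psi\in\mathcal M}v(\psi)=\mathbb E\operatorname{Tr}H^2. \tag{12}
$$

The total variance is thus the same for all complete systems. When $\kappa$ is bounded, a generic rotation uses this total efficiently.

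**Lemma 1 (Generic orientation).** *Fix $A\ge1$. For every Gaussian ensemble with $\kappa\le A$ and every complete MUB union $\mathcal M$, there is a unitary $U$ such that*

$$
W(U\mathcal M)\ge(2-o(1))\,\bar\sigma\sqrt\ell .
$$

*The error term depends only on $A$ and $d$.*

*Proof.* For distinct $\psi,\phi\in\mathcal M$, let $B=|\psi\rangle\langle\psi|-|\phi\rangle\langle\phi|$ and $f(U)=\mathbb E(X_{U\psi}-X_{U\phi})^2$. We have $\operatorname{Tr}B^2\ge2(1-1/d)$. Unitary conjugation acts irreducibly on traceless matrices, so

$$
\int f(U)\,\mathrm dU=\frac{\operatorname{Tr}B^2\;\mathbb E\operatorname{Tr}H^2}{d^2-1}\ge2\bar\sigma^2 .
$$

The function $\sqrt f$ is at most $2\sigma$. By Eq. (5), it is $4\sigma$-Lipschitz in the Hilbert–Schmidt norm. Hence $f$ is $16\sigma^2$-Lipschitz.

A $\lambda$-Lipschitz function of a Haar unitary falls below its mean by $u$ with probability at most $e^{-cdu^2/\lambda^2}$ [19, Theorem 5.17]. Thus $f(U)<(2-d^{-1/4})\bar\sigma^2$ has probability at most $e^{-c\sqrt d/A^2}$. For large $d$, some $U$ avoids this event for all of the fewer than $N^2$ pairs. Equation (9) completes the proof. ∎

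Let $G$ denote the isotropic traceless ensemble scaled to unit energy variance. Its covariance is

$$
\operatorname{Cov}\bigl(\langle\psi|G|\psi\rangle,\langle\phi|G|\phi\rangle\bigr)
=\frac{d|\langle\psi|\phi\rangle|^2-1}{d-1}\le|\langle\psi|\phi\rangle|^2. \tag{13}
$$

Our examples with bounded anisotropy add to $G$ a term that few MUB states can detect.

**Lemma 2 (Perturbations missed by every complete system).** *Fix $A\ge1$. Let $F$ be a Gaussian ensemble independent of $G$, with energy variance $v_F\le1$, and put $H=G+\sqrt{A-1}\,F$. Then $\kappa(H)\le A$. If every complete MUB union has at most $d^{2/A+o(1)}$ states with $v_F>1/\ell$, then $W_{\rm MUB}\le(2+o(1))\sqrt\ell$ for $H$.*

*Proof.* The energy variance of $H$ lies in $[1,A]$, which gives $\kappa\le A$. Split a complete MUB union according to whether $v_F\le1/\ell$. The first part has at most $N$ states, each of variance $1+o(1)$. The second has at most $d^{2/A+o(1)}$ states, each of variance at most $A$. By Eq. (7), both parts have width at most $(2+o(1))\sqrt\ell$. Now apply Eq. (10). ∎

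## 3 Approximate extremality of complete MUB systems

### 3.1 Extracting one basis from a probe set

We begin with the probabilistic step. If the maximizing state is not concentrated near any small subspace, one orthonormal basis recovers a definite fraction of its expected energy.

**Lemma 3 (Basis extraction).** *Let $H$ be a Gaussian ensemble. Let $\mathcal T$ be a random nonempty list of at most $K\le N$ states, independent of $H$ and taking finitely many values. Let $\Psi$ be the first maximizer of $X$ in $\mathcal T$, and put $\tau=\mathbb E|\Psi\rangle\langle\Psi|$. Suppose that an integer $1\le r\le d$ and a number $\rho\in[0,1]$ satisfy*

1. *$\operatorname{Tr}(\Pi\tau)\le\ell^{-2}$ for every orthogonal projector $\Pi$ of rank at most $r$;*
2. *$\rho^2\log K\le\log r-\ell^{2/3}$.*

*Then*

$$
W_1\ge\rho\,\mathbb EX_\Psi-C\sigma\ell^{-1/2}. \tag{14}
$$

*Proof.* **Step 1: weights from a noisy maximizer.** Let $\pi_T=\mathbb P(\mathcal T=T)$. An index $i$ will denote a value $T$ together with a position in it; we write $i\in T$ and call the corresponding state $\psi_i$. Let $E_i$ be the set of Hamiltonians for which this position is the first maximizer in $T$. Put $p_i=\mathbb P(H\in E_i)$ and $\mu_i=\pi_Tp_i$, and discard indices with $p_i=0$. Then $\mu$ is a probability vector and $\tau=\sum_i\mu_i|\psi_i\rangle\langle\psi_i|$.

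Let $H'=\rho H+\sqrt{1-\rho^2}\,\widetilde H$, where $\widetilde H$ is an independent copy of $H$. Define

$$
u_i=\frac{\mathbb P(H'\in E_i\mid H)}{p_i}.
$$

The matrix $H'$ has the law of $H$, and $\mathbb E[H\mid H']=\rho H'$. Consequently,

$$
\mathbb Eu_i=1,\qquad \sum_{i\in T}p_iu_i=1,\qquad
\mathbb E\sum_i\mu_iu_iX_{\psi_i}=\rho\,\mathbb EX_\Psi. \tag{15}
$$

**Step 2: truncation.** Nelson's inequality [13] states that, for $s>0$,

$$
\bigl\|\mathbb E[f(H')\mid H]\bigr\|_{L^{1+s}}\le\|f(H)\|_{L^{1+\rho^2s}}.
$$

Take $s=\tfrac12\ell^{-1/3}$ and $f=\mathbf 1_{E_i}$. This yields

$$
\mathbb Eu_i^{1+s}\le p_i^{-b},\qquad
b=\frac{\rho^2s(1+s)}{1+\rho^2s}\le\rho^2s(1+s)<1 .
$$

By concavity, $\sum_{i\in T}p_i^{1-b}\le K^b$.

Put $\Lambda=r/\ell^2$, which exceeds $1$ by condition 2, and let $h_i=u_i\mathbf 1_{\{u_i\le\Lambda\}}$. The discarded mass $D_T=\sum_{i\in T}p_i(u_i-h_i)$ lies in $[0,1]$. Since $u_i-h_i\le\Lambda^{-s}u_i^{1+s}$, condition 2 gives

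$$
\mathbb ED_T\le\Lambda^{-s}K^b
\le\exp\bigl(2s\log\ell-s\ell^{2/3}+s^2\ell\bigr)
=\exp\bigl(-\tfrac14\ell^{1/3}+o(1)\bigr)\le\ell^{-2}.
$$

Thus $\|D_T\|_{L^2}\le1/\ell$. By Cauchy–Schwarz and Eq. (7), $\mathbb E[D_T\max_{i\in T}|X_{\psi_i}|]\le C\sigma\ell^{-1/2}$. Averaging over $T$ and using Eq. (15), we obtain

$$
\mathbb E\sum_i\mu_ih_iX_{\psi_i}\ge\rho\,\mathbb EX_\Psi-C\sigma\ell^{-1/2}. \tag{16}
$$

**Step 3: sampling and orthogonalization.** Draw $I_1,\dots,I_r$ independently from $\mu$, independently of $H$, and set $\phi_j=\psi_{I_j}$. Define orthonormal vectors recursively. Let $\Pi_{j-1}$ project onto the span of $e_1,\dots,e_{j-1}$, and let $e_j$ be the normalization of $(I-\Pi_{j-1})\phi_j$. If this vector vanishes, choose a unit vector orthogonal to the preceding ones by a fixed rule. In both cases,

$$
\|e_j-\phi_j\|^2=2-2\sqrt{1-\|\Pi_{j-1}\phi_j\|^2}\le2\|\Pi_{j-1}\phi_j\|^2 .
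$$

The projector $\Pi_{j-1}$ is independent of $\phi_j$, so condition 1 gives

$$
\mathbb E\|e_j-\phi_j\|^2\le2\ell^{-2}. \tag{17}
$$

Complete $e_1,\dots,e_r$ to a basis $\mathcal B$ depending only on the sample. In particular, $\mathcal B$ is independent of $H$.

Put $w_j=h_{I_j}/r$ and $w=\sum_jw_j$. Conditionally on $H$, the sum $w$ has mean at most $1$ and variance at most $\Lambda/r=\ell^{-2}$. Hence $\|(w-1)_+\|_{L^2}\le1/\ell$. Since $M_{\mathcal B}\ge0$,

$$
\mathbb E\sum_jw_jX_{e_j}\le\mathbb EM_{\mathcal B}+\mathbb E\bigl[(w-1)_+M_{\mathcal B}\bigr]\le W_1+C\sigma\ell^{-1/2}. \tag{18}
$$

**Step 4: the cost of orthogonalization.** Suppose that $0\le h\le\Lambda$, that $\mathbb Eh\le1$, and that $Y$ is centered Gaussian with standard deviation $a$. With $t=a\sqrt{2\log\Lambda}$,

$$
\mathbb E[hY]\le t+\Lambda\,\mathbb E(Y-t)_+\le a\bigl(\sqrt{2\log\Lambda}+1\bigr).
$$

Apply this conditionally on the sample, with $h=h_{I_j}$ and $Y=X_{\phi_j}-X_{e_j}$. Equations (5) and (17) give

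$$
\mathbb E\sum_jw_j(X_{\phi_j}-X_{e_j})\le C\sigma\ell^{-1/2}. \tag{19}
$$

Finally, $\mathbb E\sum_jw_jX_{\phi_j}$ equals the left side of Eq. (16). Adding Eqs. (18) and (19) proves Eq. (14). ∎

### 3.2 The value of additional bases

Condition 1 can fail for a general ensemble. When it does, a small subspace is responsible, and each basis has few states with appreciable weight in that subspace. This lets us shorten the list at little cost.

**Proposition 4 (Quadratic comparison with one basis).** *For every Gaussian ensemble and every union $\mathcal S$ of $L\le d+1$ orthonormal bases,*

$$
W(\mathcal S)^2\le W_1^2+2\sigma^2\log L+C\sigma^2\ell^{4/5}. \tag{20}
$$

*Proof.* Put $J=\lceil\ell^{1/4}\rceil$ and $r_j=\lceil d^{1-j/J}\rceil$ for $0\le j\le J$. We construct deterministic lists $\mathcal S=\mathcal T_0\supseteq\mathcal T_1\supseteq\cdots$ satisfying

$$
|\mathcal T_j|\le2\ell^2Lr_j. \tag{21}
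$$

Stop at $\mathcal T_j$ if $j=J$, or if condition 1 of Lemma 3 holds for $\mathcal T_j$ with $r=r_{j+1}$. Otherwise, there is a projector $\Pi$ of rank at most $r_{j+1}$ such that the maximizer $\Psi$ in $\mathcal T_j$ has $\mathbb E\|\Pi\Psi\|^2>\ell^{-2}$. Set

$$
\mathcal T_{j+1}=\Bigl\{\psi\in\mathcal T_j:\ \|\Pi\psi\|^2\ge\frac1{2\ell^2}\Bigr\}.
$$

The identity $\sum_{\psi\in\mathcal S}\|\Pi\psi\|^2=L\operatorname{Tr}\Pi$ proves Eq. (21) for $j+1$. Also, $\mathbb P(\Psi\in\mathcal T_{j+1})\ge1/(2\ell^2)$. By Eq. (11), this step lowers the width by at most $C\sigma\sqrt{\log\ell}$.

Let $\mathcal T_j$ be the final list, with size $K$ and width $\omega$. There were at most $J$ steps, and $W(\mathcal S)\le C\sigma\sqrt\ell$. Therefore

$$
W(\mathcal S)^2\le\omega^2+CJ\sigma^2\sqrt{\ell\log\ell}\le\omega^2+C\sigma^2\ell^{4/5}.
$$

Put $\Delta=\log L+\ell/J+2\ell^{2/3}$. It remains to show that

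$$
\omega^2\le W_1^2+2\sigma^2\Delta+C\sigma^2. \tag{22}
$$

If $\log K\le\Delta$, this follows from Eq. (7). By Eq. (21), that case includes $j=J$.

Suppose instead that $\log K>\Delta$. Then $j<J$, so condition 1 holds with $r=r_{j+1}$. Take $\rho^2=1-\Delta/\log K$. Since $r_j\le2d^{1/J}r_{j+1}$,

$$
\rho^2\log K=\log K-\Delta\le\log r_{j+1}+\log(4\ell^2)-2\ell^{2/3}\le\log r_{j+1}-\ell^{2/3}.
$$

Lemma 3 now gives $\rho^2\omega^2\le W_1^2+C\sigma^2$, while Eq. (7) gives $(1-\rho^2)\omega^2\le2\sigma^2\Delta$. Their sum is Eq. (22). ∎

Symmetry removes the small-subspace obstruction altogether.

**Proposition 5 (One basis under irreducible symmetry).** *Suppose that the law of a Gaussian ensemble is invariant under conjugation by a finite unitary group acting irreducibly on $\mathbb C^d$. Then*

$$
W_1\ge\bigl(2^{-1/2}-C\ell^{-1/3}\bigr)W_{\rm all}. \tag{23}
$$

*This applies, for $d=2^n$, to every Gaussian ensemble with independent Pauli coefficients.*

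*Proof.* Let $\mathcal S$ be a list of $N$ states. Apply Lemma 3 to $\mathcal T=V\mathcal S$, where $V$ is uniform in the group. Invariance gives $\mathbb EX_\Psi=W(\mathcal S)$. It also shows that $\tau$ commutes with the group, so $\tau=I/d$ by Schur's lemma. Both conditions hold with

$$
r=\lfloor d/\ell^2\rfloor,\qquad
\rho^2=\frac{\log r-\ell^{2/3}}{\log N}=\frac12-O(\ell^{-1/3}).
$$

Take the supremum over $\mathcal S$, and absorb the error in Eq. (14) using $\sigma\le\sqrt{2\pi}\,W_{\rm all}$.

For the last assertion, the Pauli group acts irreducibly. Conjugation by its elements only changes signs of Pauli coefficients, which preserves the law of independent centered Gaussians. ∎

### 3.3 Local ensembles and adaptive product bases

The Pauli examples are built from the quantum $k$-spin model on $n$ qubits,

$$
H_k=\binom nk^{-1/2}\sum_{|P|=k}g_PP. \tag{24}
$$

The sum runs over the $3^k\binom nk$ Pauli strings of weight $k$, and the $g_P$ are independent standard normals. Thus $\mathbb E\operatorname{Tr}H_k^2=3^kd$.

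For two pure product states, let $z_i$ be the inner product of their $i$th Bloch vectors, and put $q=n^{-1}\sum_iz_i$. Their energies under $H_k$ have covariance

$$
\binom nk^{-1}\sum_{|S|=k}\prod_{i\in S}z_i\le|q|^k+\frac{k^2}{n}. \tag{25}
$$

The inequality compares sampling $k$ indices without and with replacement. The left side also shows that product states have variance $1$. The next fact is known [11, Proposition B.1], and we include a short proof.

**Lemma 6 (Largest variance of the $k$-spin model).** *If $2n+1\ge3^k$, then $\sigma(H_k)=1$.*

*Proof.* Place distinct qubits at the $(3^k-1)/2$ internal vertices of a ternary tree of depth $k$. Label the three edges below each vertex by $\mathsf X,\mathsf Y,\mathsf Z$. The root-to-leaf paths define $3^k$ pairwise anticommuting strings of weight $k$. Every real combination of them with a unit coefficient vector squares to $I$. Hence their squared expectations in any state sum to at most $1$.

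Average this inequality over permutations of the qubits and of the three letters on each qubit. These operations preserve anticommutation and act transitively on weight-$k$ strings. The mean of $\langle\psi|P|\psi\rangle^2$ over those strings is therefore at most $3^{-k}$, which says that $v(\psi)\le1$. ∎

To define an *adaptive Pauli basis*, assign an axis $a(y)\in\{\mathsf X,\mathsf Y,\mathsf Z\}$ to each sign word $y$ of length less than $n$. For $x\in\{\pm1\}^n$, take the product state whose $i$th factor is the eigenstate of $a(x_1,\dots,x_{i-1})$ with eigenvalue $x_i$. Two such states are orthogonal on the first qubit where their words differ, so the $2^n$ states form a basis. The word "adaptive" describes this tree structure; the basis does not depend on the realization of $H$.

**Lemma 7 (Width of adaptive product bases).** *Fix $k\ge2$ and $C_0>0$. Put $\beta_2=3/2$ and $\beta_k=4\log2$ for $k\ge3$. Suppose that, on products of single-qubit Pauli eigenstates, a Gaussian ensemble has variance $1$ and covariance at most $|q|^k+C_0/n$. Then some union $\mathcal S$ of $d+1$ adaptive Pauli bases satisfies*

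$$
W(\mathcal S)\ge\sqrt{\beta_kn}-C_1\sqrt{\log n},
$$

*where $C_1$ depends only on $C_0$.*

The proof is in Appendix A.

### 3.4 Sharp comparison theorem

**Theorem 8 (Optimal constants under anisotropy).** *Fix $A\ge1$, and let $d\to\infty$ through dimensions admitting a complete MUB system. All infima below are over Gaussian ensembles in dimension $d$.*

*(a) For arbitrary covariance,*

$$
\inf_{\kappa\le A}\frac{W_{\rm MUB}}{W_{\rm bas}}\longrightarrow
\sqrt{\max\Bigl\{\frac1A,\frac2{A+2}\Bigr\}},
\qquad
\inf_{\kappa\le A}\frac{W_{\rm MUB}}{W_{\rm all}}\longrightarrow\frac1{\sqrt A}. \tag{26}
$$

*(b) If $d=2^n$ and the ensembles are required to have independent Pauli coefficients, both infima tend to $\sqrt{\max\{1/A,1/2\}}$. In this class with no bound on $\kappa$, both tend to $1/\sqrt2$.*

*(c) With no restriction on the Gaussian ensemble, both infima are $\Theta(1/\sqrt{\log d})$.*

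*All these statements remain true if $W_{\rm MUB}$ is restricted to unitary rotations of any one prescribed complete system in each dimension.*

*Proof.* **Lower bounds.** If $\kappa\le A$, Lemma 1 gives

$$
W_{\rm MUB}^2\ge(4-o(1))\,\frac{\sigma^2\ell}{A}. \tag{27}
$$

Together with Eq. (6), this yields $W_{\rm bas}^2\le W_{\rm all}^2\le(A+o(1))W_{\rm MUB}^2$. Together with Proposition 4 and $W_1\le W_{\rm MUB}$, it yields

$$
W_{\rm bas}^2\le W_{\rm MUB}^2+(2+o(1))\sigma^2\ell\le\Bigl(1+\frac A2+o(1)\Bigr)W_{\rm MUB}^2 .
$$

These are the lower bounds in (a). Proposition 5 supplies the additional bound in (b), and Eq. (6) supplies the bound in (c). Only rotations of one arbitrary complete system have been used. The examples below bound all complete systems, so the final assertion will follow as well.

**Example for (a).** Put $\theta=\min\{1,2/A\}$ and $D=\lfloor d^\theta/\ell\rfloor$. Fix a projector $\Pi$ of rank $D$. Let $F$ be the unit-variance isotropic traceless ensemble on its range, extended by zero and independent of $G$. Set $H=G+\sqrt{A-1}\,F$. Here $v_F(\psi)=\|\Pi\psi\|^4$.

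For any complete MUB union, Eq. (12) with $B=\Pi-(D/d)I$ gives

$$
\sum_{\psi\in\mathcal M}\Bigl(\|\Pi\psi\|^2-\frac Dd\Bigr)^2\le D .
$$

Since $D/d\le1/\ell$, a state with $v_F>1/\ell$ contributes at least $1/(4\ell)$ to this sum. There are thus at most $4\ell D\le4d^{2/A}$ such states. Lemma 2 gives $\kappa\le A$ and

$$
W_{\rm MUB}^2\le(4+o(1))\ell. \tag{28}
$$

Now draw $N$ independent Haar bases of the range of $\Pi$. Two vectors from different bases have squared overlap exceeding $D^{-1/2}$ with probability $(1-D^{-1/2})^{D-1}$. Since $D=d^{\theta+o(1)}$, a union bound gives a realization in which no pair does so. All its vectors have energy variance $A$. By Eq. (13), applied to both $G$ and $F$, all their pairwise correlations are at most $D^{-1/2}$.

Complete the first $d+1$ of these bases to bases of $\mathbb C^d$ to bound $W_{\rm bas}$. Take one vector from each of the $N$ bases to bound $W_{\rm all}$. Equation (9) gives

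$$
W_{\rm bas}^2\ge(2A(1+\theta)-o(1))\ell,\qquad W_{\rm all}^2\ge(4A-o(1))\ell. \tag{29}
$$

Because $2/(A(1+\theta))=\max\{1/A,2/(A+2)\}$, Eqs. (28) and (29) prove (a).

**Example for (b).** Put $A'=\min\{A,2\}$, or $A'=2$ if $\kappa$ is unrestricted. Let

$$
H=G+\sqrt{A'-1}\,H_3,
$$

with independent summands. Its Pauli coefficients are independent. By Eq. (12), any complete MUB union has at most $27d\ell$ states whose variance under $H_3$ exceeds $1/\ell$. Lemmas 2 and 6 give $\kappa\le A'$ and Eq. (28).

For product states, the arithmetic–geometric mean inequality gives

$$
|\langle\psi|\phi\rangle|^2=\prod_i\frac{1+z_i}{2}\le\Bigl(\frac{1+q}2\Bigr)^n\le e^{-n(1-q)/2}.
$$

If $q\le1/2$, this is at most $4/n$. If $q\ge1/2$ and $n\ge12$, it is at most $q^3$, because $\log q\ge-2(1-q)$. By Eqs. (13) and (25), the ensemble $H/\sqrt{A'}$ satisfies the hypotheses of Lemma 7 with $k=3$ and $C_0=9$. Since $\ell=n\log2$, we obtain

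$$
W_{\rm all}^2\ge W_{\rm bas}^2\ge(4A'-o(1))\ell .
$$

This proves (b).

**Example for (c).** Take

$$
H=\sum_{j=1}^{d-1}g_j\bigl(|0\rangle\langle j|+|j\rangle\langle0|\bigr),
$$

with independent standard normals $g_j$. Then $v(\psi)\le4|\langle0|\psi\rangle|^2$. Equation (12) with $B=|0\rangle\langle0|-I/d$ gives $\sum_{\psi\in\mathcal M}|\langle0|\psi\rangle|^4=2$. Hence

$$
W(\mathcal M)^4\le\sum_{\psi\in\mathcal M}\mathbb EX_\psi^4=3\sum_{\psi\in\mathcal M}v(\psi)^2\le96 .
$$

On the other hand, the state $(|0\rangle+|j\rangle)/\sqrt2$ has energy $g_j$. Placing these $d-1$ states in separate bases gives $W_{\rm bas}\ge(1-o(1))\sqrt{2\ell}$. ∎

### 3.5 Scope of the comparison

Theorem 8 concerns leading-order expected maxima of centered Gaussian ensembles. The same ratios hold for expected minima, since $H$ and $-H$ have the same law. The constants are worst-case values over the stated classes, and a particular ensemble may be more favorable to MUBs. The theorem does not classify the ensembles for which Eq. (1) holds exactly in a fixed dimension. The rotations giving the guarantees depend on the covariance, and we do not show that they have efficient circuits.

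## 4 Single-basis collapse for structured Hamiltonians

### 4.1 Hamiltonians with few Pauli terms

Semre and Frankel showed that, for a diagonal cost, all families in their matched MUB construction give the same variational landscape [4]. For probing, an approximate collapse occurs without diagonality or commutativity, and it affects every complete system.

**Proposition 9 (Collapse to one basis).** *Let $H$ be a Gaussian ensemble on $n$ qubits that lies in the span of $m$ fixed Pauli strings. Its coefficients may be correlated. Then*

$$
W_1\le W_{\rm MUB}\le W_1+C\sigma\sqrt{\log(mn)}. \tag{30}
$$

*Proof.* By Eq. (5), each coefficient $\operatorname{Tr}(HP)/d$ has variance at most $\sigma^2$. Thus $\mathbb E\operatorname{Tr}H^2\le md\sigma^2$.

Fix a complete MUB union. Its states with $v\le\sigma^2/\ell$ together have width at most $C\sigma$, by Eq. (7). By Eq. (12), at most $md\ell$ states remain. Divide them into at most $1+2m\ell^2$ groups, each of size at most $d/\ell$.

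We apply Löwdin's orthogonalization [20] to each group. Let $\Phi$ have the states $\phi_j$ of the group as columns, and let $\Gamma=\Phi^\dagger\Phi$. Write $\Phi=E\Gamma^{1/2}$, where $E$ has orthonormal columns $e_j$. Such a polar decomposition exists even if $\Gamma$ is singular. Since $|\sqrt x-1|\le|x-1|$ for $x\ge0$,

$$
\|\phi_j-e_j\|^2=\bigl((\Gamma^{1/2}-I)^2\bigr)_{jj}\le\bigl((\Gamma-I)^2\bigr)_{jj}
=\sum_{i\ne j}|\langle\phi_i|\phi_j\rangle|^2\le\frac1\ell .
$$

Equations (5) and (7) give $\mathbb E\max_j(X_{\phi_j}-X_{e_j})\le C\sigma$. Each group therefore has width at most $W_1+C\sigma$. Equation (10) completes the proof. ∎

For polynomially many Pauli terms, the other $d$ bases thus add only $O(\sigma\sqrt{\log n})$ to what the best single basis achieves.

### 4.2 Exact loss for the quantum $k$-spin model

**Theorem 10 (Local Hamiltonians).** *Fix $k\ge2$, let $H=H_k$, and let $n\to\infty$.*

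*(a) If $k\ge3$, then*

$$
W_1\sim W_{\rm MUB}\sim\sqrt{2n\log2},\qquad
W_{\rm bas}\sim W_{\rm all}\sim\sqrt{4n\log2}. \tag{31}
$$

*(b) If $k=2$, then $\limsup W_{\rm MUB}/W_{\rm bas}\le\sqrt{(4\log2)/3}<0.962$.*

*(c) For every fixed $k\ge2$ and all large $n$, there are a union $\mathcal S$ of $d+1$ adaptive Pauli bases and a threshold $t$ such that every complete MUB union $\mathcal M$ satisfies*

$$
\mathbb P(M_{\mathcal S}\le t)\le e^{-cn},\qquad \mathbb P(M_{\mathcal M}\le t)\ge1-e^{-cn}. \tag{32}
$$

*Proof.* Assume $2n+1\ge3^k$. By Lemma 6 and Eq. (12), every complete MUB union has $v\le1$ and $\sum_{\psi\in\mathcal M}v(\psi)=3^kd$. For $\lambda>0$, Jensen's inequality and convexity in $v$ give

$$
\cosh\bigl(\lambda W(\mathcal M)\bigr)-1
\le\sum_{\psi\in\mathcal M}\mathbb E\bigl[\cosh(\lambda X_\psi)-1\bigr]
=\sum_{\psi\in\mathcal M}\bigl(e^{\lambda^2v(\psi)/2}-1\bigr)
\le3^kd\,\bigl(e^{\lambda^2/2}-1\bigr).
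$$

Hence $e^{\lambda W(\mathcal M)}\le2\cdot3^kd\,e^{\lambda^2/2}$. Optimizing $\lambda$ yields

$$
W_{\rm MUB}\le\sqrt{2(n+1)\log2+2k\log3}. \tag{33}
$$

By Eq. (25) and Lemma 7, some union $\mathcal S$ of adaptive Pauli bases has $W(\mathcal S)\ge(1-o(1))\sqrt{\beta_kn}$. This proves (b).

For $k\ge3$, the same lower bound matches the upper bound in Eq. (6), which determines $W_{\rm bas}$ and $W_{\rm all}$. Proposition 5 then gives $W_1\ge(1-o(1))\sqrt{2n\log2}$, matching Eq. (33). This proves (a).

Finally, $\beta_k\ge3/2>2\log2$. Take $t=\frac12(\sqrt{\beta_k}+\sqrt{2\log2})\sqrt n$ and apply Eq. (8) to both maxima. This proves (c). ∎

Thus Eq. (1) fails by a margin tending to $1$ already for two-local Hamiltonians, and the competing probes are all product states.

## 5 Discussion

### 5.1 The design identity as an obstruction

In the isotropic model all states have equal variance, so probe sets differ only through their correlations. Mutual unbiasedness then gives the best available dependence between bases. Under anisotropy, a good probe set should also favor states of high variance. Equation (12) limits how far a complete MUB system can do so. In the $k$-spin model its total variance is $3^kd$, whereas a union of product bases has total variance $d(d+1)$. The factor $\sqrt2$ is the ratio of the extreme-value scales for $d^2$ and $d$ useful probes.

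### 5.2 The transition at $A=2$

A generic orientation offers the scale $\bar\sigma\sqrt{4\log d}$. One aligned basis offers at most $\sigma\sqrt{2\log d}$. These scales meet at $\kappa=2$, which explains the change of formula in Theorem 8. Above this value, Pauli symmetry prevents further loss by spreading the useful states across the whole Hilbert space. Without symmetry they can be confined to a subspace of dimension about $d^{2/A}$. For $A\ge2$ that example attains Eq. (20) to leading order at $L=d+1$, so the coefficient $2$ there cannot be reduced.

## 6 Conclusion

For centered Gaussian traceless Hamiltonians with a fixed bound on the peak-to-average energy variance, we have determined the best asymptotic constant in the MUB width inequality. The worst-case guarantee is reached by the better of two orientations of any complete system: a generic one, or one that contains an optimal single basis. For independent Pauli coefficients the asymptotic loss is at most $\sqrt2$, and the quantum $k$-spin model attains it for each fixed $k\ge3$. The exact ratio for $k=2$ remains open; Proposition 5 and Theorem 10 place its limit points between $1/\sqrt2$ and $0.962$.

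## Appendix A: Second moment for adaptive product bases

*Proof of Lemma 7.* Write $\beta=\beta_k$ and $f(u)=u^k/(1+u^k)$. For $0\le u\le1$,

$$
\beta f(u)\le\tfrac32u^2,\qquad \beta f(u)\le u\log4. \tag{34}
$$

The first bound is immediate for $k=2$. For $k\ge3$, it follows from

$$
\frac{f(u)}{u^2}\le\frac{u}{1+u^3}\le\frac{2^{2/3}}3,\qquad
4\log2\cdot\frac{2^{2/3}}{3}<1.47 .
$$

The second follows from $f(u)\le u^2/(1+u^2)\le u/2$ and $\beta\le4\log2$.

Choose all axes in all $d+1$ bases independently and uniformly, independently of $H$. Put $t=\sqrt{\beta n}$, and let $Z$ count the labeled states with energy at least $t$. Every state has variance $1$, so

$$
\mathbb EZ\ge cNn^{-1/2}e^{-t^2/2}.
$$

For two states with overlap parameter $q$, the Gaussian tail bound for the sum of their energies gives

$$
\mathbb P(X_\psi\ge t,\ X_\phi\ge t)
\le\exp\Bigl(-\frac{t^2}{1+|q|^k+C_0/n}\Bigr)
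\le e^{\beta C_0}\,e^{-t^2}\,e^{\beta nf(|q|)}.
$$

This includes the case of equal states. Consequently,

$$
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le Ce^{\beta C_0}\,n\;\mathbb Ee^{\beta nf(|q|)}, \tag{35}
$$

where the last expectation is over the axes and two independent uniform labels.

*Labels in different bases.* Conditionally on this event, the $z_i$ are independent copies of a variable $z$ with $\mathbb P(z=1)=\mathbb P(z=-1)=1/6$ and $\mathbb P(z=0)=2/3$. Comparing Taylor coefficients gives

$$
\mathbb Ee^{\lambda z}=\frac{2+\cosh\lambda}{3}\le e^{\lambda^2/6}.
$$

By Chernoff's bound, each of the $2n+1$ possible values $u$ of $q$ has probability at most $e^{-3nu^2/2}$. The first bound in Eq. (34) shows that this case contributes at most $2n+1$ to the expectation in Eq. (35).

*Labels in the same basis.* The probability that the labels share a basis and that their words have a longest common prefix of length $j$ is at most $2^{-n-j}$, for $0\le j\le n$. On this event $z_1=\dots=z_j=1$, and $z_{j+1}=-1$ if $j<n$. Later factors use distinct vertices of the tree and independent uniform signs. The remaining $z_i$ are therefore independent copies of $z$.

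It follows that $n|q|\le j+1+|\Sigma|$, where $\Sigma$ is a sum of at most $n-j$ such copies. Since $\mathbb E4^{z}=\mathbb E4^{-z}=11/8<2$, we have $\mathbb E4^{|\Sigma|}\le2\cdot2^{n-j}$. By the second bound in Eq. (34), each $j$ contributes at most

$$
2^{-n-j}\cdot4^{j+1}\cdot2\cdot2^{n-j}=8 .
$$

The expectation in Eq. (35) is thus at most $10n+9$. Cauchy–Schwarz gives $\mathbb P(Z>0)\ge c_1n^{-2}$, where $c_1>0$ depends only on $C_0$. Some fixed choice of axes therefore yields a union $\mathcal S$ with $\mathbb P(M_{\mathcal S}\ge t)\ge c_1n^{-2}$. All its states have variance $1$, so Eq. (8) gives

$$
W(\mathcal S)\ge t-\sqrt{2\log(n^2/c_1)} .\qquad∎
$$
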